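# Spectral Accuracy of Polynomial Generator EDMD for Small-Noise Stochastic Systems in a Trapping Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator EDMD and its resolvent-type variant fit a matrix to data from a bounded region, impose no boundary condition, and interpret the eigenvalues as Koopman eigenvalues. We justify this in every dimension for SDEs with real-analytic coefficients, elliptic noise of small variance $\varepsilon$, and a drift that points into a uniformly sampled box. The dictionary consists of the monomials of degree at most $N$ in each variable, where $C(\varepsilon^{-1}\log\varepsilon^{-1})^{1/2}\le N\le\varepsilon^{-\gamma}$ and $\gamma<1$.

We prove that the exponentiated eigenvalues are exactly the nonzero eigenvalues of an operator within $e^{-c\varepsilon N^2}$ of the Koopman operator of the killed process. No operator of the same rank improves this error, except in the constant $c$. Interior forecasts of polynomials of degree at most $N/2$ have the same accuracy for exponentially long times. No further assumption on the dynamics is needed. If the flow also has an energy function of Morse–Smale type and $N$ is near the top of its range, the learned and true eigenvalues outside any fixed disc about the origin match one-to-one, beyond all orders in $\varepsilon$. The results extend to sufficiently many finely sampled stopped paths.

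## I. INTRODUCTION

Koopman spectra describe the relaxation and oscillation of nonlinear stochastic systems. They are commonly estimated by extended dynamic mode decomposition (EDMD) [1] or its generator version (gEDMD) [2]. Building on [3], Zhou, Meng and Liu [4] introduced resolvent-type EDMD (RT-EDMD), which obtains the generator labels from paths stopped at the boundary of the sampling region. They state as an expectation that the eigenvalues of the fitted matrix approximate those of the generator, and they test this on small-noise examples.

Existing theory does not give that conclusion. The general convergence theorems yield strong convergence and weak subsequential limits of eigenpairs [5], [6]. Finite-data bounds control the distance to the Galerkin matrix [6], [7]. These results exclude neither spurious nor missing eigenvalues, as recent work stresses [8]. Residual methods detect spurious eigenvalues by an additional computation [9]. Convergence of unmodified EDMD is known in special settings, such as analytic expanding maps [10] and reversible diffusions sampled in equilibrium, where it is a Rayleigh–Ritz method. The closest work on the absence of boundary conditions concerns finite elements for one-dimensional outflow problems [11], [12].

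The difficulty lies at the boundary. The $L^2$ energy of the fitted model contains an indefinite term of the form $\varepsilon\int_{\partial\mathcal X}u\,\partial_\nu u$. For polynomials of degree $N$, an inward drift absorbs this term when $\varepsilon N^2$ is small. Approximating the Koopman operator, however, requires $\varepsilon N^2$ to be large.

We prove stability and accuracy for large $\varepsilon N^2$, without altering the algorithm or assuming reversibility, hyperbolicity or weak nonlinearity. The main tool is a norm that almost ignores slow variations near the boundary but retains the highest Legendre modes. In this norm the least-squares projection is almost orthogonal, and the inward drift supplies extra dissipation. The latter effect resembles streamline upwinding [13], although here it appears only in the proof. We then adapt the exponential-weight methods of Davies [14] and Foias–Temam [15].

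Section II states the results. Section III proves stability, and Section IV deduces spectral accuracy. Section V treats finite data, and Section VI gives examples. The Appendix proves the lower bound.

**Notation.** Let $\mathcal X=(-1,1)^d$; any box can be rescaled to it. The $L^2(\mathcal X)$ norm and its operator norm are written $\|\cdot\|$. Other operator norms carry the subscript of the underlying norm. The space $\mathcal P_N$ consists of the polynomials of degree at most $N$ in each variable, and $\Pi_N$ is the $L^2$ projection onto it. Positive constants $c,C$ may change between occurrences and never depend on $\varepsilon$ or $N$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Stochastic Koopman Operators

Consider the following system and its generator, with $a=\sigma\sigma^{\mathsf T}$:

$$dX=f(X)\,dt+\sqrt{2\varepsilon}\,\sigma(X)\,dW,\qquad \mathcal L=f\cdot\nabla+\varepsilon\sum_{i,j}a_{ij}\partial_i\partial_j. \tag{1}$$

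**Assumption 2.1.** The coefficients $f,a$ are real analytic near $\overline{\mathcal X}$, and $a$ is positive definite there. Moreover, $x_if_i(x)<0$ whenever $x\in\overline{\mathcal X}$ and $|x_i|=1$.

Let $\tau$ be the exit time from $\mathcal X$, and put

$$\mathcal K_th(x)=\mathbf E^x[h(X(t));\,t<\tau].$$

The nonzero eigenvalues of $\mathcal K_t$ on $L^2(\mathcal X)$ are $e^{t\alpha_j}$, where the $\alpha_j$ are the Dirichlet eigenvalues of $\mathcal L$. The $\alpha_j$ are also the nonzero eigenvalues of the generator of the stopped process used in [4]. We always count eigenvalues with algebraic multiplicity.

### B. Problem Formulation and Main Results

With uniformly sampled initial states, gEDMD and RT-EDMD both estimate

$$L_N=\Pi_N\mathcal L|_{\mathcal P_N}.$$

We ask whether $L_N$ represents the spectrum and evolution of (1).

**Theorem 2.2.** *Let Assumption 2.1 hold. Fix $\gamma\in(\frac12,1)$, $t>0$ and a compact set $\mathcal X'\subset\mathcal X$. There are $c,C,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and*

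$$M:=\varepsilon N^2\ge C\log(1/\varepsilon),\qquad N\le\varepsilon^{-\gamma}. \tag{2}$$

*Let $\widehat L$ be $L_N$, or any linear map of $\mathcal P_N$ with $\|\widehat L-L_N\|\le e^{-CM}$. Denote its eigenvalues by $\beta_j$.*

*(i) There is an operator $\widetilde{\mathcal K}$ on $L^2(\mathcal X)$, of rank $(N+1)^d$, whose nonzero eigenvalues are exactly the $e^{t\beta_j}$ and which satisfies*

$$\|\widetilde{\mathcal K}-\mathcal K_t\|\le e^{-cM}.$$

*(ii) We have $\max_j\operatorname{Re}\beta_j\le e^{-cM}$ and $\big|\sum_je^{t\beta_j}-\sum_je^{t\alpha_j}\big|\le e^{-cM}$.*

*(iii) For $h\in\mathcal P_{\lfloor N/2\rfloor}$ and $0\le s\le e^{cM}$,*

$$\big\|e^{s\widehat L}h-\mathbf E^{\,\cdot}\,h(X(s\wedge\tau))\big\|_{L^2(\mathcal X')}\le e^{-cM}\|h\|.$$

*(iv) Every operator of rank at most $(N+1)^d$ is at distance at least $e^{-CM}$ from $\mathcal K_t$.*

Part (i) is a backward error bound. Take a simple closed curve with $0$ in its exterior, on which $\|(\zeta-\mathcal K_t)^{-1}\|<e^{cM}$. It encloses equally many $e^{t\beta_j}$ and $e^{t\alpha_j}$, because the Riesz projection is continuous along the segment from $\mathcal K_t$ to $\widetilde{\mathcal K}$. The next theorem needs no resolvent hypothesis.

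**Theorem 2.3.** *In the setting of Theorem 2.2, let $\mathcal R\subset\mathcal X$ be a finite union of equilibria and periodic orbits of $f$. Suppose that a smooth function $U$ satisfies*

$$\nabla U=0\ \text{ on }\mathcal R,\qquad f\cdot\nabla U\le-c_0\operatorname{dist}(\cdot,\mathcal R)^2\ \text{ on }\overline{\mathcal X} \tag{3}$$

*for some $c_0>0$. Fix $r\in(0,1)$ and $\gamma'$ with $1-\frac1{2d+2}<\gamma'<\gamma$, and let $N\ge\varepsilon^{-\gamma'}$. For small $\varepsilon$, there is a partial one-to-one matching between the lists $(e^{t\beta_j})$ and $(e^{t\alpha_j})$ that covers every entry of modulus at least $r$ in either list. Matched entries differ by at most $\exp(-\varepsilon^{-c})$.*

Condition (3) is the type of energy function that Meyer constructed for Morse–Smale flows [16].

## III. STABILITY OF THE PROJECTED GENERATOR

Write $\mathcal L=g\cdot\nabla+\varepsilon\operatorname{div}(a\nabla\,\cdot)$, where $g_j=f_j-\varepsilon\sum_i\partial_ia_{ij}$. Choose $\kappa,\rho\in(0,\frac12)$ such that, for small $\varepsilon$, we have $a\ge\kappa\,\mathrm{Id}$ and

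$$x_if_i\le-\kappa,\quad x_ig_i\le-\kappa\qquad\text{when }|x_i|\ge1-\rho. \tag{4}$$

Assume (2), with its constant at least one, and put

$$k=\lceil\log^2M\rceil,\qquad P=\lceil M\log M\rceil .$$

We use a large parameter $\theta$, which is fixed after Lemma 3.3. Until then, constants do not depend on it. The symbol $o(1)$ refers to $\varepsilon\to0$ with $\theta$ fixed, uniformly in $N$, and $\varepsilon$ is always small enough. In particular, $k^C\varepsilon N=o(1)$, $kP=o(N)$ and $e^{-P}\le e^{-C\theta M}$ for each fixed $C$. Energy estimates are written for real functions and extend by complexification.

### A. A Norm Adapted to the Boundary

We begin with one variable. Let $\pi_n$ be the orthonormal Legendre polynomials, and let $\Lambda=-\partial(1-x^2)\partial$. Then $\Lambda\pi_n=\ell_n\pi_n$ with $\ell_n=n(n+1)$. We use the standard Legendre identities and polynomial inverse inequalities of [17].

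Define $m(\xi)=\min\{1,(\xi-1)_+\}$ and

$$\xi_n=\theta\varepsilon(\ell_N-\ell_n),\qquad \mu(n)=m(\xi_n),\qquad b(n)=\exp\Big(-\int_0^{\xi_n}m(\xi)^2\,d\xi\Big).$$

The operators $b$ and $\mu$ multiply $\pi_n$ by $b(n)$ and $\mu(n)$. The sequence $b(n)$ is nondecreasing and equals one when $\xi_n\le1$. For $n\le N$ we have $e^{-\xi_n}\le b(n)\le e^{2-\xi_n}$, so $b(0)\ge e^{-2\theta M}$. Also,

$$|\log b(n)-\log b(n')|+|\mu(n)-\mu(n')|\le4\theta\varepsilon N|n-n'|. \tag{5}$$

Next let $\psi=(1-x^{2k})^P$ and $w_0=\psi^2$. Then $w_0\to1$ and $w_0'\to0$ locally uniformly in $(-1,1)$. Differentiation gives

$$|w_0'|\le Ck,\qquad \varepsilon|w_0'|\le o(1)\,w_0+e^{-P}. \tag{6}$$

For the second bound, distinguish whether $1-x^{2k}\ge1/e$.

The weight $w$ will be either $w_0$ or $w_0+w_1$, where, for a parameter $y\in[0,\rho/2]$,

$$w_1(x)=\varepsilon^{10}\min\Big\{1,\ b(0)^2\Big(\exp\frac{(1-y-|x|)_+}{\varepsilon\sqrt\theta}-1\Big)\Big\}.$$

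Note that $w_1=\varepsilon^{10}$ for $|x|\le1-y-y_*$, where $y_*=5\theta^{3/2}\varepsilon M=o(1)$. In both cases $w$ is even, nonincreasing in $|x|$, and zero at $\pm1$. Moreover,

$$\varepsilon|w'|\le2\theta^{-1/2}\big(w+b(0)^2\big),\qquad |w'|\le w\ \text{ for }|x|\le1-\rho. \tag{7}$$

Our norm is

$$\|u\|_*^2=\int_{-1}^1w\,u^2+\int_{-1}^1(1-w_0)(bu)^2 .$$

In $d$ variables we take its Hilbert tensor power. A subscript $i$ on a one-variable operator means that it acts in $x_i$. For $I\subset\{1,\dots,d\}$, set

$$b_I=\prod_{i\in I}b_i,\qquad \chi_I=\prod_{i\in I}(1-w_0(x_i)),\qquad W_I=\chi_I\prod_{j\notin I}w(x_j),$$

and let $\|v\|_I^2=\int v^2\prod_{j\notin I}w(x_j)$. Then

$$\|u\|_*^2=\sum_I\int W_I\,(b_Iu)^2.$$

One-variable operator bounds extend to these norms by tensoring with the identity.

**Lemma 3.1.** *(a) Let $\varphi$ be analytic, uniformly bounded on a fixed complex neighbourhood of $\overline{\mathcal X}$, or let it be such a function times factors $w_0(x_l)$. For $i\in I$,*

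$$\|b_I\varphi b_I^{-1}-\varphi\|_I+\|[\mu_i,\varphi]\|_I=o(1).$$

*If there are no factors $w_0$, then also*

$$|\langle(b_I\varphi b_I^{-1}-\varphi)z,v\rangle_I|\le C\theta\varepsilon\|z\|_I\Big(\|v\|_I+\sum_{l\in I}\big\|\sqrt{1-x_l^2}\,\partial_lv\big\|_I\Big). \tag{8}$$

*(b) We have $\|u\|_*^2\le\sum_I\|b_Iu\|_I^2\le C\|u\|_*^2$. Hence the multipliers in (a) are uniformly bounded for $\|\cdot\|_*$, and $c\,b(0)^d\|u\|\le\|u\|_*\le C\|u\|$.*

*(c) In one variable, there is an operator $R$ with range in $\mathcal P_N$ such that*

$$\big(bu-R(bu')\big)'=bu'\quad(u\in H^1),\qquad \|R-2\theta\varepsilon\,\mu x\mu\|=o(1)\,\varepsilon.$$

*(d) In one variable, every $p\in\mathcal P_N$ satisfies*

$$\|bp'\|\le C(\theta\varepsilon)^{-1}\|bp\|,\qquad \|p'\|_*\le CN^2\|p\|_* .$$

*If $w=w_0$, it also satisfies*

$$\|p'\|_*\le C(\theta\varepsilon)^{-1}\|p\|_*,\quad \|(1-x^2)p'\|_*\le CN\|p\|_*,\quad \|\Lambda p\|_*\le CN\|p'\|_* .$$

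*(e) The projections $\Pi_{N,i}$ are uniformly bounded for $\|\cdot\|_*$. For $u\in\mathcal P_N$ and $v\in L^2$,*

$$|\langle v-\Pi_Nv,u\rangle_*|\le C\varepsilon^5\|v\|_*\|u\|_* .$$

*Proof.* (a) The function $w_0$ is uniformly bounded on the ellipse $\{\cos z:|\operatorname{Im}z|\le c/k\}$. Indeed, $|x^{2k}|\le1/P$ where $|x|\le\frac12$. Elsewhere on the ellipse, $|\arg x^{2k}|\le\pi/4$ and $|x^{2k}|\le\sqrt2$, so $|1-x^{2k}|\le1$.

Freeze the variables outside $I$ and expand $\varphi$ in Chebyshev polynomials. The coefficients are $O(e^{-c|j|/k})$, and a polynomial of degree $j$ couples only Legendre modes at distance at most $j$. Thus the Legendre matrix of $\varphi$ obeys

$$|\varphi_{nn'}|\le k^Ce^{-c|n-n'|/k}. \tag{9}$$

The first claim follows from (5) and Schur's test.

Without factors $w_0$, the right side of (9) improves to $Ce^{-c|n-n'|}$. Since $|\log(b(n)/b(n'))|\le\theta\varepsilon|\ell_n-\ell_{n'}|$, the entries of $b_I\varphi b_I^{-1}-\varphi$ are at most $C\theta\varepsilon(1+|n|)e^{-c|n-n'|}$. Now use $\langle\Lambda v,v\rangle=\|\sqrt{1-x^2}\,v'\|^2$ to obtain (8).

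(b) In one variable, (a) gives

$$\|bu\|\le\|b(w_0u)\|+o(1)\|bu\|+\|(1-w_0)bu\|.$$

Hence $\|bu\|\le2\|u\|_*$. Take tensor powers.

(c) Put $a_0=0$ and $a_n=(4n^2-1)^{-1/2}$ for $n\ge1$. Define $J\pi_n=a_{n+1}\pi_{n+1}-a_n\pi_{n-1}$. Then

$$\partial J=\mathrm{Id},\qquad x\pi_n=(n+1)a_{n+1}\pi_{n+1}+na_n\pi_{n-1}. \tag{10}$$

Let $R=bJb^{-1}-J$. Since $u-Ju'$ is constant, so is $bu-(J+R)bu'$. This proves the identity. The estimate follows by comparing the two nonzero diagonals, using

$$\log\frac{b(n+1)}{b(n)}=2\theta\varepsilon(n+1)\big(\mu(n)\mu(n+1)+o(1)\big),\qquad n<N.$$

(d) The entry $\langle\pi_n',\pi_j\rangle$ equals $\sqrt{(2n+1)(2j+1)}$ when $n-j$ is positive and odd, and vanishes otherwise. For $j<n\le N$, we have $b(j)/b(n)\le e^{2-\theta\varepsilon(\ell_n-\ell_j)}$. Furthermore,

$$\sum_{j\le N}(2j+1)e^{-\theta\varepsilon|\ell_n-\ell_j|}\le C/(\theta\varepsilon).$$

Schur's test with weights $\sqrt{2n+1}$ proves the first bound.

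The polynomial $\psi p$ has degree at most $2N$, and $(1-x^2)|\psi'|\le2kP\psi$. Therefore $\|(1-x^2)\psi p'\|\le CN\|\psi p\|$. As $\psi\le e^{-P}$ where $1-x^2\le1/(ek)$, this gives

$$\|\psi p'\|\le CkN\|\psi p\|+CN^2e^{-P}\|p\|\le CkN\|p\|_* .$$

The operator $(1-x^2)\partial$ is tridiagonal with entries $O(n)$, so $\|b((1-x^2)p')\|\le CN\|bp\|$. Together with (b) and $\Lambda p=-(1-x^2)p''+2xp'$, these estimates prove the claims for $w=w_0$.

Finally, $w_1$ is a positive mixture of indicators of intervals $[-r,r]$ with $r\ge\frac12$. The $L^2$ Markov inequality on each interval gives $\|w_1^{1/2}p'\|\le CN^2\|w_1^{1/2}p\|$.

(e) In one variable, put $r=v-\Pi_Nv$. Then $br=r$ and $\|r\|\le\|bv\|\le2\|v\|_*$, which proves boundedness. Since $r\perp bu$,

$$\langle r,u\rangle_*=\int w_1ru+\int w_0\,r\,(u-bu).$$

The first integral is at most $\varepsilon^5\|r\|\|u\|_*$ in modulus. The Legendre modes of $r$ and $u-bu$ are separated by at least $1/(3\theta\varepsilon N)$. By (5) and (9), the second integral is at most $k^C\exp(-c/(k\theta\varepsilon N))\|r\|\|bu\|$, and this factor is below $\varepsilon^5$. In $d$ variables, use

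$$\mathrm{Id}-\Pi_N=\sum_i(\mathrm{Id}-\Pi_{N,i})\prod_{l<i}\Pi_{N,l}. \tag{11}$$

∎

### B. The Energy Inequality

Define

$$\mathcal F(u)=\sum_I\sum_{j\notin I}\int|\partial_jW_I|(b_Iu)^2.$$

We allow a small additional flux $H$, which is needed in Section III-C.

**Proposition 3.2.** *Let $\theta$ be large, let $u\in\mathcal P_N$, and put $Z=\|\nabla u\|_*$. Suppose that a smooth vector field $H$ satisfies $\|H_i\|_*+\theta\varepsilon\|\partial_iH_i\|_*\le\theta^{-1/2}Z$ for every $i$. Then*

$$\langle\Pi_N(\mathcal Lu+\varepsilon\operatorname{div}H),u\rangle_*\le-\tfrac\kappa2\varepsilon Z^2-\tfrac\kappa4\mathcal F(u)+Ck\|u\|_*^2 .$$

*Proof.* Call a term *harmless* if it is bounded above by

$$(C\theta^{-1/2}+o(1))\,\varepsilon Z^2+Ck\|u\|_*^2.$$

By Lemma 3.1(d), $\|\mathcal Lu+\varepsilon\operatorname{div}H\|_*\le CN^4\|u\|_*$. Part (e) therefore lets us remove $\Pi_N$ at a harmless cost.

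Fix $I$, and write $W=W_I$ and $\chi=\chi_I$. Set

$$v=b_Iu,\quad z_i=b_I\partial_iu,\quad F_i=\sum_ja_{ij}\partial_ju+H_i,\quad G_i=b_IF_i,\quad Y_i=b_I\partial_iF_i .$$

Lemma 3.1 gives $\|z_i\|_I+\|G_i\|_I\le CZ$ and

$$\Big\|G_i-\sum_ja_{ij}z_j\Big\|_I\le(C\theta^{-1/2}+o(1))Z,\qquad \|Y_i\|_I\le\frac{CZ}{\theta\varepsilon}\quad(i\in I). \tag{12}$$

The first bound in (12) holds for every $i$. The contribution of $I$ to the energy is

$$\sum_i\langle b_Ig_ib_I^{-1}z_i+\varepsilon Y_i,\ \chi v\rangle_I.$$

*Step 1: commuting the drift.* For $l\in I$, Lemma 3.1(c) gives

$$\partial_l(\chi v)=(\partial_l\chi)v+\chi z_l+\chi\,\partial_lR_lz_l .$$

Multiply by $\sqrt{1-x_l^2}$. The three terms then have $\|\cdot\|_I$ norms at most $Ck\|u\|_*$, $o(1)Z$ and $CN\theta\varepsilon Z=o(1)Z$. The middle bound holds because $\chi\sqrt{1-x_l^2}=o(1)$ uniformly. By (8), we may replace $b_Ig_ib_I^{-1}$ by $g_i$ at a harmless cost.

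*Step 2: directions $j\notin I$.* Here $z_j=\partial_jv$ and $Y_j=\partial_jG_j$, and $W$ vanishes at $x_j=\pm1$. Hence

$$\int W(g_jz_j+\varepsilon Y_j)v=-\tfrac12\int\partial_j(Wg_j)v^2-\varepsilon\int(\partial_jW)G_jv-\varepsilon\int WG_jz_j .$$

By (4), (7) and Young's inequality, the first two terms total at most

$$-\tfrac\kappa4\int|\partial_jW|v^2+C\int Wv^2+C\varepsilon^2\int|\partial_jW|G_j^2. \tag{13}$$

By (7) and $b(n)\ge b(0)$, the last term in (13) is at most

$$C\varepsilon\theta^{-1/2}\big(\|b_IF_j\|_I^2+\|b_{I\cup\{j\}}F_j\|_{I\cup\{j\}}^2\big),$$

which is harmless.

*Step 3: directions $i\in I$.* Put $\tilde v=v-R_iz_i$ and $\tilde G=G_i-R_iY_i$. By Lemma 3.1(c) and (12),

$$\partial_i\tilde v=z_i,\qquad\partial_i\tilde G=Y_i,\qquad\|\tilde v\|_I\le C\|u\|_*+C\theta\varepsilon Z,\qquad\|\tilde G\|_I\le CZ.$$

Integration by parts gives

$$\begin{aligned}\int W(g_iz_i+\varepsilon Y_i)\tilde v={}&\int_{|x_i|=1}Wx_i\big(\tfrac12g_i\tilde v^2+\varepsilon\tilde G\tilde v\big)-\tfrac12\int\partial_i(Wg_i)\tilde v^2\\&-\varepsilon\int(\partial_iW)\tilde G\tilde v-\varepsilon\int W\tilde Gz_i .\end{aligned}$$

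By (4), Young's inequality and the trace inequality, the boundary term is at most

$$C\varepsilon^2\|\tilde G\|_I(\|\tilde G\|_I+\|Y_i\|_I)\le C\varepsilon Z^2/\theta.$$

The next two terms are harmless by (6). Up to harmless terms, direction $i$ therefore contributes $-\varepsilon\int WG_iz_i$ plus

$$\langle g_iz_i,\chi R_iz_i\rangle_I+\varepsilon\langle Y_i,\chi R_iz_i\rangle_I+\varepsilon\langle R_iY_i,\chi z_i\rangle_I. \tag{14}$$

Let $D^2=\int W(\mu_iz_i)^2$. In (14), replace $R_i$ by $2\theta\varepsilon\mu_ix_i\mu_i$, and commute $\mu_i$ past the multipliers using Lemma 3.1(a). The errors are $o(1)\varepsilon Z^2$. The first term becomes

$$2\theta\varepsilon\int Wx_ig_i(\mu_iz_i)^2\le-2\kappa\theta\varepsilon D^2+o(1)\varepsilon Z^2,$$

by (4) and because $\chi=o(1)$ for $|x_i|\le1-\rho$. By (12), each of the other two is at most $C\varepsilon ZD$. Thus (14) is at most $(C/\theta+o(1))\varepsilon Z^2$, which is harmless.

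*Step 4: summation.* By (12) and ellipticity, $-\varepsilon\sum_i\int WG_iz_i\le-\kappa\varepsilon\int W|z|^2$ up to a harmless term. Summing over $I$ gives $-\kappa\varepsilon Z^2-\frac\kappa4\mathcal F(u)$ plus harmless terms. Take $\theta$ large and then $\varepsilon$ small. ∎

From now on $T_t=e^{tL_N}$, and $\|\cdot\|_*$ refers to $w=w_0$ unless stated otherwise.

**Lemma 3.3.** *For large $\theta$, all $t\ge0$ and all $u\in\mathcal P_N$,*

$$\|T_tu\|_*\le e^{Ckt}\|u\|_*,\qquad \|T_1u\|\le e^{\theta M/2}\|u\|_* .$$

*Proof.* The first bound follows from Proposition 3.2 with $H=0$.

For the second, use $w=w_0+w_1$ with the moving parameter $y=y_0(1-t)$, where $y_0=\frac12\min(\kappa,\rho)$. Since $\partial_tw\le y_0|w'|$, the term $\mathcal F$ absorbs the time derivative of the norm. At $t=0$ we have $w\le2w_0$. At $t=1$ we have $w\ge\varepsilon^{10}$ for $|x|\le1-y_*$. Consequently,

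$$\|T_1u\|_{L^2((1-y_*)\mathcal X)}\le\varepsilon^{-C}e^{Ck}\|u\|_* .$$

By Chebyshev's bound on polynomial growth, passing from this smaller box to $\mathcal X$ costs at most $N^Ce^{CN\sqrt{y_*}}\le N^Ce^{C\theta^{3/4}M}$. The total factor is below $e^{\theta M/2}$ for large $\theta$. ∎

We now fix $\theta$, and constants may depend on it.

### C. Decay of the High Modes

A quantity is *negligible* if it is at most $e^{-cM}$ for some $c>0$. We take the constant in (2) large enough to absorb the finitely many factors $\varepsilon^{-C}$ that occur below. Factors $e^{Ck}$ are absorbed because $k=o(M)$. Let $\Psi(x)=\prod_i\psi(x_i)$.

**Proposition 3.4.** *For $u\in\mathcal P_N$ and $h\in\mathcal P_{\lfloor N/2\rfloor}$,*

$$\|(\mathcal L-L_N)T_tu\|_*\le e^{-cM}\|u\|_*\qquad(1\le t\le5), \tag{15}$$

$$\|(\mathcal L-L_N)T_th\|_*\le e^{-cM}\|h\|\qquad(0\le t\le5), \tag{16}$$

$$\|T_1u\|_*\le\|\Psi T_1u\|+e^{-cM}\|u\|_* . \tag{17}$$

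*Proof.* Fix a coordinate $i$ and a small constant $\eta>0$. For $0\le s\le\eta\varepsilon$, put $E_s=\exp(s\min(\Lambda_i,\ell_N))$, and write $A^s=E_sAE_s^{-1}$ for an operator $A$.

*Conjugating the coefficients.* Work first in $x=x_i$, and let $\operatorname{ad}=[\Lambda,\cdot]$. From (10) and the definition of $\Lambda$,

$$\operatorname{ad}J=2x,\qquad\operatorname{ad}x=2x-2(1-x^2)\partial.$$

If $A$ is tridiagonal with zero diagonal, then $\operatorname{ad}^2A=2(\Lambda A+A\Lambda)$. This follows from $(\ell_{n+1}-\ell_n)^2=2(\ell_{n+1}+\ell_n)$. After compression to $\mathcal P_N$, Lemma 3.1(d) and (e) therefore give

$$\|\operatorname{ad}^{2j}x\|_*\le C(CN/\varepsilon)^j,\qquad\|\operatorname{ad}^{2j+1}x\|_*\le CN(CN/\varepsilon)^j .$$

Both $x^s-x$ and $Q:=J^s-J$ equal their compressions. Summing the exponential series, with $s^2N/\varepsilon\le sN=o(1)$, yields

$$\|x^s-x\|_*\le CsN,\qquad\|Q\|_*\le Cs .$$

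Represent a coefficient $\varphi$ by Cauchy's formula in $x_i$, on a fixed contour around $[-1,1]$. The multipliers $(\zeta-x_i)^{-1}$ are uniformly bounded by Lemma 3.1(b). The resolvent identity then gives $\|\varphi^s-\varphi\|_*\le CsN$.

*Conjugating the derivatives.* For $p\in\mathcal P_N$, the function $p-J^s\partial_i^sp$ does not depend on $x_i$. Set $Q_i=Q$, and $Q_l=0$ for $l\ne i$. Then, on $\mathcal P_N$,

$$\partial_l^s=\partial_l-\partial_lQ_l\partial_l^s,\qquad\|\partial_lQ_l\|_*\le C\eta.$$

Hence $\|(\partial_l^s-\partial_l)p\|_*\le C\eta\|\partial_lp\|_*$. The polynomials

$$q_l=-\varepsilon^{-1}Q_l\partial_l^sp,\qquad q_{lj}=(\partial_j^s-\partial_j)p-Q_l\partial_l^s\partial_j^sp$$

belong to $\mathcal P_N$ and have norms at most $C\eta\|\nabla p\|_*$. With $H_l=f_lq_l+\sum_ja_{lj}q_{lj}$, we obtain

$$\mathcal L^sp=\mathcal Lp+\varepsilon\operatorname{div}H+r,\qquad\|r\|_*\le C\eta\varepsilon N\|\nabla p\|_* . \tag{18}$$

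For small $\eta$, Lemma 3.1(d) shows that $H$ satisfies the hypothesis of Proposition 3.2.

*The weighted estimate.* Suppose that $0\le s(t),\dot s(t)\le\eta\varepsilon$, and let $p=E_{s(t)}T_tu$. Then $\dot p=\Pi_N\mathcal L^sp+\dot s\Lambda_ip$. Proposition 3.2, (18) and Lemma 3.1(d) give

$$\begin{aligned}\tfrac12\tfrac d{dt}\|p\|_*^2&\le-\tfrac\kappa2\varepsilon\|\nabla p\|_*^2+C\eta\varepsilon N\|\nabla p\|_*\|p\|_*+Ck\|p\|_*^2\\&\le C(k+\eta^2M)\|p\|_*^2 .\end{aligned}$$

This loss is quadratic in $\eta$, whereas the gain from the weight is linear. Fix $\eta$ small and write $E=E_{\eta\varepsilon}$. The choices $s(t)=\eta\varepsilon\min(t,1)$ and $s(t)=\eta\varepsilon$ give, respectively,

$$\begin{aligned}\|ET_tu\|_*&\le e^{\eta M/8}\|u\|_*&&(1\le t\le5),\\ \|ET_th\|_*&\le e^{\eta M/2}\|h\|&&(0\le t\le5).\end{aligned} \tag{19}$$

Now

$$(\mathrm{Id}-\Pi_{N,i})\mathcal L=e^{-\eta\varepsilon\ell_N}(\mathrm{Id}-\Pi_{N,i})\mathcal L^{\eta\varepsilon}E,$$

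and $\|\mathcal L^{\eta\varepsilon}p\|_*\le\varepsilon^{-C}\|p\|_*$ on $\mathcal P_N$ by (18). Thus (11) and (19) prove (15) and (16).

Finally, let $p=T_1u$ and $i\in I$. Split $p$ into the modes $n_i\le N/2$ and $n_i>N/2$ to obtain

$$\|b_Ip\|_I\le e^{2-3\theta M/4}\|p\|+e^{-\eta M/4}\|b_IEp\|_I .$$

By Lemma 3.3 and (19), both terms are negligible multiples of $\|u\|_*$. Only the component $I=\emptyset$ remains, which proves (17). ∎

## IV. SPECTRAL APPROXIMATION

### A. Comparison with the Killed Process

The usual Dirichlet energy estimate gives, on bounded time intervals,

$$\|\mathcal K_tv\|^2+\varepsilon\int_0^t\|\nabla\mathcal K_sv\|^2ds\le C\|v\|^2. \tag{20}$$

The semigroup contracts $L^\infty$ and has norm at most $e^{Ct}$ on $L^1$. Nash's argument [14, Sec. 2.4], applied to $\mathcal K_t$ and its adjoint, bounds its kernel by $C_t\varepsilon^{-d/2}$. It follows that $\sup_t\|\mathcal K_t\|\le\varepsilon^{-C}$. For fixed $t>0$, the trace norm of $\mathcal K_t=\mathcal K_{t/2}^2$ is also at most $\varepsilon^{-C}$.

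**Lemma 4.1.** *There is a fixed compact box $\mathcal X_0\subset\mathcal X$ such that*

$$\sup_{\mathcal X}\mathcal K_1\mathbf 1_{\mathcal X\setminus\mathcal X_0}\le e^{-c/\varepsilon},\qquad\sup_{x\in\mathcal X'}\mathbf P^x(\tau\le t)\le(1+t)e^{-c/\varepsilon}.$$

*Proof.* Let $V=\exp(c_1(\pm x_i-1)/\varepsilon)$, where $c_1a_{ii}\le\kappa/2$. By (4),

$$\mathcal LV\le-\frac{c_1\kappa}{2\varepsilon}V+\frac C\varepsilon e^{-c_1\rho/\varepsilon}.$$

Itô's formula gives $\mathcal K_1V\le e^{-c/\varepsilon}$ and $\mathbf E^xV(X(t\wedge\tau))\le V(x)+te^{-c/\varepsilon}$. Apply Markov's inequality to each face. ∎

Since $M=o(1/\varepsilon)$, the factor $e^{-c/\varepsilon}$ remains negligible after multiplication by any $e^{CM}$.

**Lemma 4.2.** *For $h\in\mathcal P_{\lfloor N/2\rfloor}$ and $u\in\mathcal P_N$,*

$$\|\Psi(T_t-\mathcal K_t)h\|\le e^{-cM}\|h\|\qquad(0\le t\le5), \tag{21}$$

$$\|\Psi(T_t-\mathcal K_t)T_1u\|\le e^{-cM}\|u\|_*\qquad(0\le t\le4). \tag{22}$$

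*Proof.* Normalize $\|h\|=1$ or $\|u\|_*=1$. In each case the difference $v$ solves $\dot v=\mathcal Lv-r$ with $v(0)=0$. Proposition 3.4 shows that $\|\Psi r\|$ is negligible.

Repeat the calculation leading to (13), with $W=\Psi^2$ and $G=a\nabla v$, and use (6). This gives

$$\tfrac d{dt}\|\Psi v\|^2\le C\|\Psi v\|^2+\|\Psi r\|^2+Ce^{-P}\|\nabla v\|^2 .$$

By (20), Lemma 3.3, Lemma 3.1(b) and the polynomial Markov inequality, the time integral of $\|\nabla v\|^2$ is at most $e^{CM}$. Since $P/M\to\infty$, Grönwall's inequality completes the proof. ∎

The next lemma shows that the polynomial model also represents the evolution of rough observables.

**Lemma 4.3.** *There is a linear map $\mathcal B_0:L^2\to(\mathcal P_N,\|\cdot\|_*)$, of norm at most $e^{Ck}$, such that*

$$\|\Psi(T_{t-1}\mathcal B_0-\mathcal K_t)\|\le e^{-cM}\qquad(1\le t\le5). \tag{23}$$

*Proof.* Put $n=\lfloor N/2\rfloor$. We have $\|v-\Pi_nv\|\le\|\nabla v\|/n$. Let $j_0=\lfloor c_2M\rfloor$, and let $r_1,\dots,r_{j_0}$ be independent and uniform on $[0,1/j_0]$. For a small constant $c_2$, (20) gives

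$$\mathbb E\|(\mathrm{Id}-\Pi_n)\mathcal K_{r_1}v\|\le C\sqrt{j_0/M}\,\|v\|\le\tfrac12\|v\|.$$

Starting from $v_0=v$, define

$$q_j=\Pi_n\mathcal K_{r_j}v_{j-1},\qquad v_j=\mathcal K_{r_j}v_{j-1}-q_j,\qquad t_j=r_1+\dots+r_j .$$

Then $\mathbb E(\|q_j\|+\|v_j\|)\le C2^{-j}\|v\|$. For $t\ge1$,

$$\mathcal K_tv=\sum_{j\le j_0}\mathcal K_{t-t_j}q_j+\mathcal K_{t-t_{j_0}}v_{j_0}.$$

Set $\mathcal B_0v=\mathbb E\sum_jT_{1-t_j}q_j$. Apply Lemma 3.3 and (21) to each $q_j$. ∎

### B. Proof of Theorem 2.2(i)–(iii)

Multiplying $f$ and $a$ by $t/4$ preserves Assumption 2.1, so we may take $t=4$. Give $\mathcal P_N$ the norm $\|\cdot\|_*$, and let $\approx$ denote a negligible difference in norm. Define

$$\mathcal A=\mathcal K_1\mathbf 1_{\mathcal X_0}T_1:\mathcal P_N\to L^2,\qquad\mathcal B=T_1\mathcal B_0:L^2\to\mathcal P_N .$$

Since $\Psi\ge\frac12$ on $\mathcal X_0\cup\mathcal X'$, both maps have norm at most $e^{Ck}$. By (23) and Lemma 4.1,

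$$\mathcal A\mathcal B\approx\mathcal K_1\mathbf 1_{\mathcal X_0}\mathcal K_3\approx\mathcal K_4 .$$

Lemma 4.1 also gives $\mathcal A\approx\mathcal K_1T_1$, because $\|T_1u\|_\infty\le e^{CM}\|u\|_*$. Hence (23) and (22) imply

$$\Psi\mathcal B\mathcal A\approx\Psi\mathcal K_2\mathcal A\approx\Psi\mathcal K_3T_1\approx\Psi T_4$$

as maps into $L^2$. Now $\mathcal B\mathcal A-T_4=T_1(\mathcal B_0\mathcal A-T_3)$. Therefore (17) strengthens the last relation to $\mathcal B\mathcal A\approx T_4$ on $\mathcal P_N$.

If the constant in the hypothesis on $\widehat L$ is large, Lemma 3.1(b) and Duhamel's formula give $e^{s\widehat L}\approx T_s$ for $0\le s\le4$. Thus $\mathcal E=e^{4\widehat L}-\mathcal B\mathcal A$ has norm at most $\delta^2$, for a negligible $\delta>0$.

Choose an isometry $\iota$ from $\mathcal P_N$ into the infinite-dimensional space $\ker\mathcal B\cap(\operatorname{ran}\mathcal A)^\perp$. Put

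$$\widetilde{\mathcal A}=\mathcal A+\delta\iota,\qquad\widetilde{\mathcal B}=\mathcal B+\delta^{-1}\mathcal E\iota^*,\qquad\widetilde{\mathcal K}=\widetilde{\mathcal A}\widetilde{\mathcal B}.$$

Then $\widetilde{\mathcal B}\widetilde{\mathcal A}=e^{4\widehat L}$ exactly, and $\widetilde{\mathcal K}\approx\mathcal K_4$. The two products have the same nonzero eigenvalues with multiplicity. Since $e^{4\widehat L}$ is invertible, $\widetilde{\mathcal K}$ has rank $(N+1)^d$. This proves (i).

Let $K_*=\sup_s\|\mathcal K_s\|\le\varepsilon^{-C}$. Expanding powers gives

$$\|\widetilde{\mathcal K}^j-\mathcal K_{4j}\|\le K_*\big((1+K_*\|\widetilde{\mathcal K}-\mathcal K_4\|)^j-1\big). \tag{24}$$

For a small $c$, this is negligible for all $j\le e^{cM}$. Bounding the spectral radius by $\|\widetilde{\mathcal K}^j\|^{1/j}$ at the largest such $j$ proves the first claim of (ii).

The trace norms of $\widetilde{\mathcal K}$ and $\mathcal K_4$ are at most $\varepsilon^{-C}$. Hence $\operatorname{tr}\widetilde{\mathcal K}^2\approx\operatorname{tr}\mathcal K_8$. Apply this with $t/2$ in place of $t$. Lidskii's theorem then gives the second claim of (ii).

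For (iii), take $\|h\|=1$. By Lemma 4.1, it suffices to compare with $\mathcal K_sh$. The case $s\le4$ follows from (21). Otherwise write $s=4(j+1)+s'$ with $0\le s'<4$. Then

$$e^{s\widehat L}h=\widetilde{\mathcal B}\,\widetilde{\mathcal K}^j\,\widetilde{\mathcal A}e^{s'\widehat L}h .$$

By (21) and Lemma 4.1, $\widetilde{\mathcal A}e^{s'\widehat L}h\approx\mathcal K_{2+s'}h$. By (23), $\Psi\widetilde{\mathcal B}\approx\Psi\mathcal K_2$. Combining these relations with (24) proves (iii). ∎

### C. Proof of Theorem 2.3

Put $\Theta=-f\cdot\nabla U$. By (3), $\Theta\ge c_0\operatorname{dist}(\cdot,\mathcal R)^2$, and both $\Theta$ and $\nabla\Theta$ vanish on $\mathcal R$. Since $\mathcal R$ is invariant, $f\cdot\nabla\Theta$ and its gradient vanish there too. Hence

$$|\nabla U|^2+|\nabla\Theta|^2+|f\cdot\nabla\Theta|\le C\Theta .$$

For small constants $c_3,c_4$, let $q=c_3M$ and $\Phi_s=\exp(qU-c_4sq\Theta)$. For $s\le t$,

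$$(\partial_s-\mathcal L)\Phi_s\ge\big[q\Theta(1-Cc_4-C\varepsilon q)-C\varepsilon q\big]\Phi_s\ge-\Phi_s .$$

The comparison principle gives $\mathcal K_t\Phi_0\le e^t\Phi_t$. Let $A=\Phi_0^{-1/2}\mathcal K_t\Phi_0^{1/2}$. Using the kernel bound, we obtain

$$\|A\|_{\mathrm{HS}}^2\le C\varepsilon^{-d/2}\int_{\mathcal X}e^{-c_4tq\Theta}\le C\varepsilon^{-d/2}M^{-(d-1)/2}\le C\varepsilon^{2\nu}M$$

for a small $\nu>0$. The last step uses $2\gamma'-1>d/(d+1)$.

Let $\zeta_j=e^{t\alpha_j}$ be the nonzero eigenvalues of $A$. They satisfy $|\zeta_j|\le1$ and $\sum_j|\zeta_j|^2\le\|A\|_{\mathrm{HS}}^2$. Carleman's inequality [18, Sec. XI.6] states that

$$\Big|\prod_j(1-\zeta_j/\zeta)e^{\zeta_j/\zeta}\Big|\,\big\|(\mathrm{Id}-A/\zeta)^{-1}\big\|\le\exp\tfrac12\big(1+\|A\|_{\mathrm{HS}}^2/|\zeta|^2\big).$$

Put $\delta=\exp(-\varepsilon^{-\nu})$. Suppose that $r/2\le|\zeta|\le2$ and that $\zeta$ is at distance at least $\delta$ from every $\zeta_j$. At most $C\|A\|_{\mathrm{HS}}^2$ eigenvalues have modulus at least $r/4$, and each contributes a factor of modulus at least $c\delta$. The remaining product has modulus at least $\exp(-C\|A\|_{\mathrm{HS}}^2)$. Thus $\|(\zeta-A)^{-1}\|\le e^{o(M)}$.

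Undoing the conjugation costs $e^{Cc_3M}$. For small $c_3$, we conclude that $\|(\zeta-\mathcal K_t)^{-1}\|<e^{cM}$, with $c$ as in Theorem 2.2(i).

By Theorem 2.2(i) and (ii), every $e^{t\beta_j}$ of modulus at least $r$ therefore lies in the union of the open $\delta$-discs about the $\zeta_j$. A component of this union that meets $\{|\zeta|\ge r\}$ has diameter at most $CM\delta$. The resolvent bound holds on its boundary, so it contains equally many entries of the two lists. Match the entries within each component. ∎

## V. DATA-DRIVEN ALGORITHM

Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal X$. From each point, observe one independent stopped path at times $0,\Delta,\dots,T$, with $T>0$ fixed. RT-EDMD [4] assigns to $h\in\mathcal P_N$ the labels

$$\lambda^2\int_0^Te^{-\lambda s}h\big(X^{(l)}(s\wedge\tau)\big)\,ds-\lambda h(x_l),$$

with the integral evaluated by the trapezoidal rule. Their least-squares fit in $\mathcal P_N$ defines $\widehat Lh$.

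**Corollary 5.1.** *Let Assumption 2.1 and (2) hold, with $\varepsilon$ small. Suppose that $\lambda\ge e^{C'M}$ for a large constant $C'$, that $\Delta\le\lambda^{-4}$, and that $m\ge\lambda^6$. With probability at least $1-1/\lambda$, Theorem 2.2 applies to $\widehat L$. So does Theorem 2.3, under its additional hypotheses.*

*Proof.* Let $\|h\|=1$, so that $\|h\|_{C^3}\le N^C$. By Dynkin's formula, the conditional mean of the label with exact integration is

$$\lambda\int_0^Te^{-\lambda s}\mathcal K_s\mathcal Lh\,ds-\lambda e^{-\lambda T}\mathbf E^xh(X(T\wedge\tau)).$$

For $s\le T$ we have $\mathbf E^x|X(s\wedge\tau)-x|\le C\sqrt s$. Hence $\mathbf P^x(\tau\le s)\le C\sqrt s/\operatorname{dist}(x,\partial\mathcal X)$, and

$$\|\mathcal K_s\mathcal Lh-\mathcal Lh\|\le N^Cs^{1/4}.$$

The mean label therefore differs from $\mathcal Lh$ by at most $N^C\lambda^{-1/4}$ in $L^2$. Quadrature adds at most $N^C\lambda^3\Delta$.

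In the Legendre basis, the entries of the normal equations are averages of independent variables bounded by $N^C\lambda^2$. The normalized Gram matrix has mean $\mathrm{Id}$. By Chebyshev's inequality, with probability at least $1-1/\lambda$, all sampling errors are at most $N^C\lambda^{-1/2}$. Thus $\|\widehat L-L_N\|\le N^C\lambda^{-1/4}$, which suffices for large $C'$. ∎

**Remark 5.2.** For any $p>0$, choose $M$ to be a large multiple of $\log(1/\varepsilon)$. Theorem 2.2 then holds with error $\varepsilon^p$, using a number of observations polynomial in $1/\varepsilon$. We have not optimized the exponents. The corollary assumes that the stopped path is observed exactly at the sampling times.

## VI. EXAMPLES

In each example, the noise may be any analytic elliptic noise.

### A. Multistable Gradient Systems

Let $f=-\nabla U$, where $U$ is analytic with nondegenerate critical points and has positive outward derivative on each closed face of the box. Then (3) holds, so both theorems apply. This includes $f(x)=x-x^3$ on every bounded interval that contains $[-1,1]$ in its interior.

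### B. Nonreversible Networks

For $f(x)=-x+A\tanh x$, Assumption 2.1 holds on $(-r,r)^d$ whenever $r>\max_i\sum_j|A_{ij}|$. Theorem 2.2 therefore applies to every coupling matrix, however complicated the resulting flow.

It also applies to the FitzHugh–Nagumo drift

$$f(x)=\big(x_1-x_1^3/3-x_2+p_0,\ \ p_1(x_1+p_2-p_3x_2)\big),\qquad p_1,p_3>0,$$

on the box $|x_1|<r$, $|x_2|<2r/p_3$, for large $r$.

## VII. CONCLUSION

For analytic systems with small elliptic noise in a trapping box, polynomial generator EDMD needs no boundary condition when its degree lies in the range (2). Its spectrum is that of an exponentially small perturbation of the killed Koopman operator, and the exponent has the best possible order for the model dimension.

The results do not address $N\to\infty$ at fixed noise, total-degree dictionaries, degenerate noise or low sampling rates. They also exclude boxes through whose faces the drift points outward, as happens for the Lotka–Volterra example of [4].

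## APPENDIX: PROOF OF THEOREM 2.2(iv)

We use the Dirichlet quotient method from the theory of backward uniqueness [19]. Extend $f$ and $a$ smoothly to $\mathbb R^d$, keeping $a$ uniformly elliptic and making both constant outside a compact set.

Let $\mathcal V$ be spanned by the products of the first $N+2$ Dirichlet sine functions on $(-\frac12,\frac12)$, extended by zero. Its dimension exceeds $(N+1)^d$. Take $u_0\in\mathcal V$ with $\|u_0\|=1$, and solve

$$\dot u=-Su-\operatorname{div}(gu)\quad\text{on }\mathbb R^d,\qquad S=-\varepsilon\operatorname{div}(a\nabla\,\cdot),\qquad u(0)=u_0 .$$

With norms taken on $\mathbb R^d$, integration by parts gives

$$\tfrac d{dt}\|u\|^2=-2\langle Su,u\rangle+O(\|u\|^2),$$

$$\tfrac d{dt}\langle Su,u\rangle=-2\|Su\|^2+O\big(\langle Su,u\rangle+\|u\|^2\big).$$

By the Cauchy–Schwarz inequality, $Q=\langle Su,u\rangle/\|u\|^2$ satisfies $\dot Q\le C(Q+1)$. Since $Q(0)\le CM$, it follows that $\|u(t)\|\ge e^{-CM}$.

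Extend $\mathcal K_t^*u_0$ by zero. It differs from $u(t)$ only through paths that have left $\mathcal X$. Lemma 4.1, with $\mathcal X'=[-\frac12,\frac12]^d$, bounds the difference by $e^{-c/\varepsilon}$ in $L^1$. Both functions are bounded by $C\|u_0\|_\infty\le N^C$. Their $L^2$ distance is therefore at most $e^{-c/\varepsilon}$ as well.

Thus $\|\mathcal K_t^*u_0\|\ge e^{-CM}$ for every unit vector $u_0\in\mathcal V$. The adjoint of any operator of rank at most $(N+1)^d$ annihilates one such vector, which proves the claim. ∎
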